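\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hv}{\hat{\mathbf{v}}}

\title{On the Soundness of Finite-Horizon Barrier Certificates: A Short Forward Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Yin introduced barrier certificates that bound the finite-horizon safety and reach-avoid probabilities of a discrete-time stochastic system. They proved the bounds by backward induction on dynamic programming value functions. We give a short, self-contained proof of both bounds under the original hypotheses. The proof follows the value of the certificate along the trajectory. Once the trajectory has left the region where the drift inequality is assumed, the value is updated by the right-hand side of that inequality. The drift inequality then holds at every step, and the bound follows by taking expectations. No value function, Bellman operator or martingale theorem is used. The same proof allows a nondecreasing drift bound that is concave (for safety) or convex (for reach-avoid) in place of an affine one.
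\end{abstract}

\section{Introduction}
A system driven by noise can rarely be kept safe with certainty. One therefore asks how likely it is to remain safe, or to reach a target safely, within a given number of steps. Dynamic programming (DP) gives these probabilities exactly \cite{abate,summers}, at a cost that grows quickly with the dimension.

Barrier certificates \cite{kushner,prajna,steinhardt,santoyo} replace this computation by a few inequalities on a single function $\bv$. The central one is a drift inequality: the expected next value of $\bv$ is at most $\bv/\alpha+\beta$. Earlier finite-horizon results restrict $\alpha$ and $\beta$ and distinguish several parameter regimes. Chen, Li and Yin \cite[Thm.~2]{chen} obtained one safety bound for all $\alpha>0$ and $\beta\in\mathbb{R}$, at the price of one more inequality on the unsafe set. They also obtained a reach-avoid counterpart \cite[Thm.~3]{chen}.

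\textbf{Our Contributions: }
We reprove these two theorems with their hypotheses and conclusions unchanged. Put $\varphi(r)=r/\alpha+\beta$. For safety, we record the value of $\bv$ along the trajectory up to the first unsafe state, and from then on apply $\varphi$ to the recorded number once per step. The final number dominates the indicator of failure, and its mean is at most the claimed bound. These two facts are the entire proof. Reversing the inequalities gives the reach-avoid theorem. Since the argument never computes with $\alpha$ or $\beta$, it also covers every nondecreasing $\varphi:\mathbb{R}\to\mathbb{R}$ that is concave (for safety) or convex (for reach-avoid).

\textbf{Related Works: }
The certificates are due to \cite{chen}. So is the observation that monotonicity in time reduces the constraints on the unsafe set to two endpoint constraints. We keep this observation, and derive it from the fact that $\varphi$ preserves order instead of from a difference formula.

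The only earlier proof of the two theorems that we know is the one in \cite{chen}, which continues the DP approach of \cite{steinhardt,laurenti}. Later work follows the same route. The reversed safety bound in \cite[Thm.~1]{refined} is justified by reference to the induction in \cite{chen}. The time-varying certificates in \cite{mazouzRA,mazouzSA} are also validated by induction on value functions.

The closest argument to ours is that of Xue \cite[Thm.~1]{xue}, who freezes the state at the exit time and propagates expectations forward, for a restricted range of parameters. Our change is to let the value keep moving after the exit. Altering a process after a hitting time is a familiar device in probability, and we claim only this application of it. Remark~\ref{rem:kushner} relates our process to the supermartingale of Kushner \cite[Chap.~3]{kushner}.

Sections~\ref{sec:pre} and~\ref{sec:prob} fix the setting, and Section~\ref{sec:revisit} reviews the existing arguments. Section~\ref{sec:proof} contains all the proofs and relies on none of the cited results. Section~\ref{sec:case} works through a small example, and Section~\ref{sec:con} concludes.

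\section{Preliminary}\label{sec:pre}
\textbf{Notations: }
The indicator of a set $A$ is $\mathbf{1}_A$. The $k$-th iterate of a map $\varphi:\mathbb{R}\to\mathbb{R}$ is $\varphi^k$, with $\varphi^0$ the identity. All sets and functions are assumed measurable.

\subsection{Discrete-Time Stochastic Dynamical Systems}
Let $\K$ be a transition kernel on $X=\mathbb{R}^n$ and let $T\geq 1$ be an integer horizon. In \cite{chen}, $\K$ comes from dynamics $x_{t+1}=f(x_t,w_t)$ with i.i.d.\ disturbances, but this form plays no role here. We write $\mathsf{Pr}_x$ for the law of the trajectory $(x_0,\dots,x_T)$ with $x_0=x$, and $\E$ for the corresponding expectation. By the definition of this law, every function $h$ that is bounded below or bounded above satisfies
\[
\E[h(x_{t+1})\mid x_0,\dots,x_t]=\K h(x_t),
\]
where $\K h(y):=\int_X h(y')\,\K(\mathrm{d}y'\mid y)$.

\subsection{Formal Specifications}
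\begin{mydef}
Fix a safe set $S\subseteq X$ and a target set $G\subseteq S$. The safety and reach-avoid probabilities from $x$ are
\begin{align*}
\mathsf{SA}_x(S)&:=\mathsf{Pr}_x(x_0,\dots,x_T\in S),\\
\mathsf{RA}_x(G,S)&:=\mathsf{Pr}_x(\exists t\leq T:\ x_t\in G,\ x_0,\dots,x_t\in S).
\end{align*}
\end{mydef}

\section{Problem Formulation}\label{sec:prob}
Given $\alpha>0$ and $\beta\in\mathbb{R}$, define the increasing affine map
\begin{equation}\label{eq:phi}
\varphi(r):=r/\alpha+\beta .
\end{equation}
The expression that appears in the conditions and bounds of \cite{chen} is its $T$-th iterate:
\begin{equation}\label{eq:iterate}
\varphi^T(r)=r\alpha^{-T}+\Big(\sum_{i=0}^{T-1}\alpha^{-i}\Big)\beta .
\end{equation}
We need \eqref{eq:iterate} only to match our statements with theirs.

\begin{myprob}
Working directly from the law of the trajectory, show that the certificate conditions of \cite{chen} imply $1-\mathsf{SA}_x(S)\leq\varphi^T(\bv(x))$ for a safety certificate $\bv$, and $\mathsf{RA}_x(G,S)\geq\varphi^T(\hv(x))$ for a reach-avoid certificate $\hv$.
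\end{myprob}

\section{Revisit Existing Proofs}\label{sec:revisit}
If the drift inequality $\K\bv\leq\varphi(\bv)$ held on all of $X$, it would give $\E\,\bv(x_T)\leq\varphi^T(\bv(x))$ at once. There are two obstacles to using this. The inequality is assumed only on $S$, and $\bv(x_T)$ does not remember an earlier exit from $S$.

The proof in \cite{chen} handles them with four ingredients:
\begin{enumerate}
\item[(a)] a representation of the probability by a Bellman recursion, quoted from \cite{abate,summers};
\item[(b)] monotonicity of the Bellman operator, and its behavior under affine maps;
\item[(c)] an explicit bound for each stage, whose consecutive differences are computed and shown to have constant sign;
\item[(d)] a backward induction that compares each value function with its stage bound, region by region.
\end{enumerate}

Freezing the state at the exit \cite{xue} is more direct. However, a frozen value $r$ obeys the drift inequality only if $r\leq\varphi(r)$. The conditions of \cite{chen} do not guarantee this, as Section~\ref{sec:case} shows.

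In contrast, a value that moves from $r$ to $\varphi(r)$ always obeys the drift inequality. With this choice, (a), (b) and (d) are replaced by the iteration of one inequality between real numbers. All that remains of (c) is that the orbits of an increasing map are monotone.

\section{Soundness of Barrier Certificates by a Forward Argument}\label{sec:proof}

\subsection{Barrier Certificates for Safety Verification}
By \eqref{eq:iterate}, the following statement is exactly \cite[Thm.~2]{chen}.

\begin{mythm}\label{thm:safety}
Let $\varphi$ be given by \eqref{eq:phi} with $\alpha>0$ and $\beta\in\mathbb{R}$. Suppose that $\bv:X\to\mathbb{R}$ satisfies
\begin{enumerate}
\item $\bv\geq\mathbf{1}_{X\setminus S}$ on $X$;
\item $\K\bv\leq\varphi(\bv)$ on $S$;
\item $\varphi^T(\bv)\geq1$ on $X\setminus S$.
\end{enumerate}
Then $1-\mathsf{SA}_x(S)\leq\varphi^T(\bv(x))$ for every $x\in X$.
\end{mythm}

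\begin{proof}
Set $Z_0=\bv(x)$ and, for $0\leq t<T$,
\begin{equation}\label{eq:Z}
Z_{t+1}=
\begin{cases}
\bv(x_{t+1}) & \text{if } x_0,\dots,x_t\in S,\\
\varphi(Z_t) & \text{otherwise.}
\end{cases}
\end{equation}
Then $\E[Z_{t+1}\mid x_0,\dots,x_t]\leq\varphi(Z_t)$. In the first case this is condition 2), since $Z_t=\bv(x_t)$, and in the second it is an equality. Each $Z_t$ is bounded below because $\bv\geq0$, so we may take expectations:
\begin{equation}\label{eq:mean}
\E Z_{t+1}\leq\E\,\varphi(Z_t)=\varphi(\E Z_t).
\end{equation}
Hence all the means are finite and, since $\varphi$ preserves order, $\E Z_T\leq\varphi^T(\bv(x))$.

On a safe trajectory, $Z_T=\bv(x_T)\geq0$. On an unsafe one, $Z_T$ is a term of the sequence
\[
r,\ \varphi(r),\ \dots,\ \varphi^T(r),
\]
where $r$ is the value of $\bv$ at the first unsafe state. This sequence is monotone, because applying $\varphi$ carries the order of each consecutive pair to the next pair. Both of its ends are at least $1$ by 1) and 3), so $Z_T\geq1$. Therefore $1-\mathsf{SA}_x(S)\leq\E Z_T\leq\varphi^T(\bv(x))$.
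\end{proof}

\begin{remark}\label{rem:kushner}
The classical requirement $\gamma:=\alpha\beta-\alpha+1\geq0$ says that $\varphi(1)\geq1$. In that case 3) follows from 1), so Theorem~\ref{thm:safety} contains the bounds of \cite{kushner,xue} for $\gamma\geq0$. Up to a constant factor, $\varphi^{T-t}(Z_t)$ is Kushner's time-weighted supermartingale stopped at the exit. Working with $Z_t$ avoids having to find the weights, verify the supermartingale property, and apply a stopping theorem or a maximal inequality.
\end{remark}

\subsection{Barrier Certificates for Reach-Avoid Verification}
The next statement is \cite[Thm.~3]{chen}. Its conditions on $X\setminus S$ and on $G$ are written here as the single condition 3).

\begin{mythm}\label{thm:ra}
Let $\varphi$ be given by \eqref{eq:phi} with $\alpha>0$ and $\beta\in\mathbb{R}$, and put $C=S\setminus G$. Suppose that $\hv:X\to\mathbb{R}$ satisfies
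\begin{enumerate}
\item $\hv\leq\mathbf{1}_G$ on $X$;
\item $\K\hv\geq\varphi(\hv)$ on $C$;
\item $\varphi^T(\hv)\leq\mathbf{1}_G$ on $X\setminus C$.
\end{enumerate}
Then $\mathsf{RA}_x(G,S)\geq\varphi^T(\hv(x))$ for every $x\in X$.
\end{mythm}

\begin{proof}
Define $Z_t$ as before, with $\hv$ and $C$ in place of $\bv$ and $S$. Now each $Z_t$ is bounded above, and 2) gives $\E[Z_{t+1}\mid x_0,\dots,x_t]\geq\varphi(Z_t)$. Thus
\begin{equation}\label{eq:meanRA}
\E Z_{t+1}\geq\E\,\varphi(Z_t)=\varphi(\E Z_t),
\end{equation}
so all the means are finite and $\E Z_T\geq\varphi^T(\hv(x))$.

A trajectory that stays in $C$ fails the specification and has $Z_T=\hv(x_T)\leq0$. Any other trajectory has a first state $y\notin C$, and it meets the specification exactly when $y\in G$. As before, $Z_T$ lies between $\hv(y)$ and $\varphi^T(\hv(y))$, so $Z_T\leq\mathbf{1}_G(y)$ by 1) and 3). Therefore $\mathsf{RA}_x(G,S)\geq\E Z_T\geq\varphi^T(\hv(x))$.
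\end{proof}

\subsection{Nonlinear Drift Bounds}
Neither proof uses the formula for $\varphi$, which leads to the following extension.

\begin{mythm}\label{thm:nonlinear}
Replace \eqref{eq:phi} by any nondecreasing map $\varphi:\mathbb{R}\to\mathbb{R}$. Then Theorem~\ref{thm:safety} remains true if $\varphi$ is concave, and Theorem~\ref{thm:ra} remains true if $\varphi$ is convex.
\end{mythm}

\begin{proof}
Apart from the equalities in \eqref{eq:mean} and \eqref{eq:meanRA}, the proofs use only that $\varphi$ is nondecreasing. By Jensen's inequality, these equalities become $\leq$ for concave $\varphi$ and $\geq$ for convex $\varphi$, which are the directions needed. Jensen's inequality applies because $Z_0$ is constant and each step shows that the next $Z_t$ is integrable.
\end{proof}

\begin{remark}
Take $X$ as the safe set and $X\setminus S$ as the target, and let $\varphi(r)=ar+\beta$ with $a\geq0$. The reach-avoid part of Theorem~\ref{thm:nonlinear} then gives the upper bound on $\mathsf{SA}_x(S)$ in \cite[Thm.~1]{refined}, under the conditions stated there.
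\end{remark}

\section{Case Study}\label{sec:case}
The following example shows why the value is continued instead of frozen.

\textbf{Example 1: }
Let $x_{t+1}=w_tx_t$ on $\mathbb{R}$, where $w_t=2$ with probability $1/4$ and $w_t=0$ otherwise. Take $S=(-4,4)$, $T=2$ and $x_0=2$. The function $\bv(x)=|x|$ satisfies the conditions of Theorem~\ref{thm:safety} with $\varphi(r)=r/2$, for which $\gamma=-1$.

With probability $1/4$ the first step lands on the unsafe state $4$. Otherwise the state drops to $0$ and stays there. If the value of $\bv$ is frozen at the exit, its means at times $0,1,2$ are $2,1,1$, so \eqref{eq:mean} fails at the second step. Under \eqref{eq:Z}, the exit value $4$ moves on to $2$, and the means are $2,1,1/2$. The continued value is still at least $1$, so the unsafe probability, which equals $1/4$, is bounded by $\E Z_2=\varphi^2(2)=1/2$.

\section{Conclusion}\label{sec:con}
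The finite-horizon safety and reach-avoid bounds of Chen, Li and Yin follow from one construction: after the exit, the value of the certificate is advanced by the drift map. The drift condition controls the mean of the final value, and the remaining conditions compare that value with the indicator of the event of interest. The argument needs only that the drift map preserves order and satisfies Jensen's inequality in the appropriate direction.

\begin{thebibliography}{99}
\bibitem{abate} A.~Abate, M.~Prandini, J.~Lygeros, and S.~Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol.~44, no.~11, 2008.

\bibitem{summers} S.~Summers and J.~Lygeros, ``Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem,'' \emph{Automatica}, vol.~46, no.~12, 2010.

\bibitem{kushner} H.~J. Kushner, \emph{Stochastic Stability and Control}. Academic Press, 1967.

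\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~8, 2007.

\bibitem{steinhardt} J.~Steinhardt and R.~Tedrake, ``Finite-time regional verification of stochastic non-linear systems,'' \emph{Int. J. Robotics Research}, vol.~31, no.~7, 2012.

\bibitem{santoyo} C.~Santoyo, M.~Dutreix, and S.~Coogan, ``A barrier function approach to finite-time stochastic system verification and control,'' \emph{Automatica}, vol.~125, 2021.

\bibitem{chen} Y.~Chen, S.~Li, and X.~Yin, ``On the construction of barrier certificates: A dynamic programming perspective,'' arXiv:2507.17222, 2025.

\bibitem{laurenti} L.~Laurenti and M.~Lahijanian, ``A unifying perspective for safety of stochastic systems: From barrier functions to finite abstractions,'' arXiv:2310.01802, 2023.

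\bibitem{refined} B.~Xue, C.-H.~L. Ong, D.~Wagner, and P.~Wang, ``Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems,'' arXiv:2509.18518, 2025.

\bibitem{mazouzRA} R.~Mazouz, L.~Laurenti, and M.~Lahijanian, ``Time-varying reach-avoid control certificates for stochastic systems,'' arXiv:2603.25816, 2026.

\bibitem{mazouzSA} R.~Mazouz, L.~Laurenti, and M.~Lahijanian, ``Stochastic barrier certificates in the presence of dynamic obstacles,'' arXiv:2604.20208, 2026.

\bibitem{xue} B.~Xue, ``Finite-time safety and reach-avoid verification of stochastic discrete-time systems,'' arXiv:2404.18118, 2024.
\end{thebibliography}

\end{document}
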